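# Intermittent features break canonical double descent in one-dimensional alternating quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization of quantum extreme learning machines (QELMs) is usually predicted from the covariance of their features. We prove that the covariance can miss an entire phase of the model. We study one-dimensional circuits that alternate two layers of commuting, Haar-distributed local gates which together are locally universal. This class contains the Haar brickwork circuit, and the results carry over to a kicked-Ising QELM with an exponential encoding of uniform inputs. At every depth $L$ up to a constant fraction of the length $N$, the mean absolute value of a local Pauli expectation is at most $Ce^{-cL}$ times its standard deviation. With one $Z$ readout per site, the feature covariance is exactly isotropic at all depths. Yet the ridgeless risk follows the canonical double descent curve for $L\le c\log N$, is exponentially large for $C\log N\le L\le cN$, and is canonical again for $L\ge CN$. In the middle phase, no estimator can learn even the sign of a linear teacher from $e^{cL}$ noisy labels. The constants are not explicit.

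## I. Introduction

The test error of a linear model often peaks when the number of features equals the number of samples, and falls again beyond that point. For independent isotropic features, this *double descent* follows a closed-form canonical curve [1]. Quantum models with a linear readout show similar peaks [2–4]. A QELM is such a model: a fixed circuit encodes the input, and a linear readout is fitted to a list of expectation values.

Meyer, Yilmaz, Lucchi, Tacchino and Scala [5] asked how the design of the circuit shapes this curve. They bound the over-parametrized risk through the condition number of the feature covariance. They recommend stronger encodings and more reuploads because these improve conditioning. Their bounds also require the whitened features to lie on a sphere, or to have weak fourth-order correlations. They leave open how broadly such regularity holds.

Regularity is known at the two ends of the depth axis. Sums of local observables become Gaussian when light cones are small [6], and outputs of Haar-random unitaries are asymptotically Gaussian [7]. In between, the theory of barren plateaus provides variances [8, 9], which are commonly read as the squared size of a typical signal. Ref. [6] constructs a special circuit with large light cones whose output is not Gaussian, but this does not settle the behavior of standard architectures.

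There is a physical reason to doubt that the variance is typical. Nahum, Roy, Vijay and Zhou [10] describe correlators in random circuits as sums over operator histories, and argue that typical and root-mean-square values decay at different rates. Related directed-polymer descriptions appear in Refs. [11, 12]. These arguments rely on effective theories, replicas and numerics. We know of no proof of the gap, even for the Haar brickwork circuit.

We prove three results for the one-dimensional circuits specified below.

1. Local expectation values are *intermittent* up to a depth proportional to the length of the chain. Their variance is carried by exponentially rare inputs (Theorem 1). The same proof establishes the predicted gap for autocorrelators.
2. With single-site readouts, the canonical curve fails beyond a depth of order $\log N$ and returns at a depth of order $N$ (Theorem 2). The condition number equals one throughout.
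3. In the intermediate phase, no other estimator can repair the failure. For a wide range of shot numbers, shot noise brings back a peak at the usual location, but nothing is learned (Theorem 3).

## II. Results

**Learning setup.** We observe $n$ independent inputs with features $\phi(x)\in\mathbb R^d$ and labels $y=w_*^\top\phi(x)+\sigma\zeta$. Here $\sigma>0$ and $\zeta$ is independent standard Gaussian noise. The readout $\hat w$ is the minimum-norm least-squares solution. Its risk $\mathcal R$ is the mean squared error on a fresh sample, averaged over label noise and conditioned on the training inputs.

Suppose that $\Sigma=\mathbb E[\phi\phi^\top]$ equals $\sigma_X^2I_d$. We write $z=\phi/\sigma_X$ and keep the signal power $\tau^2=\sigma_X^2\|w_*\|^2$ fixed. For $d/n\to\gamma$, the canonical curve is

$$
\mathcal R_{\rm can}(\gamma)=\begin{cases}\dfrac{\sigma^2}{1-\gamma},&\gamma<1,\\[2mm] \tau^2\Big(1-\dfrac1\gamma\Big)+\dfrac{\gamma\sigma^2}{\gamma-1},&\gamma>1.\end{cases}\tag{1}
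$$

**Alternating circuits.** Consider a ring of $N$ sites. Each site consists of a fixed number of qubits and has dimension $q$. Let $\mathcal A_j=\mathrm{SU}(q)$ act on site $j$. Let $\mathcal B_j$ be the translates of one compact connected group of unitaries, with $\mathcal B_j$ acting on sites $j,\dots,j+R$.

**Assumption 1.** *For $i\ne j$, the elements of $\mathcal B_i$ commute with those of $\mathcal B_j$. The closed group generated by the $\mathcal A_i$ and $\mathcal B_i$ with $|i-j|\le R$ contains $\mathrm{SU}(q^2)$ on sites $j,j+1$.*

The circuit of depth $L\ge1$ is

$$
U=A_0B_1A_1\cdots B_LA_L.\tag{2}
$$

Each $A_t$ contains one gate from every $\mathcal A_j$, and each $B_t$ one from every $\mathcal B_j$. The gates are independent and Haar distributed in their groups. They can be read as encoded inputs or as random parameters. Taking pairs of qubits as sites gives the Haar brickwork circuit. Taking $\mathcal B_j=\{e^{i\theta Z_jZ_{j+1}}\}$ gives a hardware-efficient circuit with random Ising couplings.

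**A kicked-Ising QELM.** Our results also cover a fixed reservoir into which a single input vector is reuploaded. Let $N$ be even, let $x$ be uniform on $[0,2\pi)^N$, and set

$$
U(x)=u_0(x)\,V\,u_1(x)\,V\cdots V\,u_{2L}(x),\qquad V=e^{-iJ\sum_jZ_jZ_{j+1}},\qquad J\notin\tfrac\pi4\mathbb Z.\tag{3}
$$

On qubit $j$, the layer $u_t(x)$ acts as

$$
u_{t,j}(x)=e^{-i9^{9t}x_jZ/2}\prod_{k=1}^8e^{-i\alpha_kY/2}\,e^{-i9^{9t+k}x_jZ/2},\tag{4}
$$

where $\cos\alpha_k$ is a zero of the $k$th Legendre polynomial. This is a QELM with exponential encoding in the sense of Ref. [5], with $9(2L+1)$ reuploads. Arbitrary fixed single-qubit kicks and fields may be applied before and after each $V$.

An *admissible circuit* is either Equation (2) under Assumption 1, or Equations (3) and (4). Positive constants $c,C$ may depend on the architecture and on a fixed observable. They never depend on $N$, $L$ or $n$.

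**Local features are intermittent.**

**Theorem 1.** *Let $U$ be admissible, let $O$ be a fixed non-identity Pauli string, and let $\phi=\langle0|U^\dagger OU|0\rangle$. There are $c,C>0$ such that, for all $L\le cN$,*

$$
\mathbb E|\phi|\le Ce^{-cL}\,(\mathbb E\phi^2)^{1/2}.\tag{5}
$$

*The same inequality holds for the autocorrelator $q^{-N}\operatorname{Tr}(OU^\dagger OU)$.*

By Markov's inequality, $|\phi|$ is below $e^{-cL/2}$ standard deviations except with probability $Ce^{-cL/2}$. No assumption of large local dimension or weak coupling is needed.

**The risk curve as a function of depth.** Let $\phi_j$ be the expectation of $Z$ on the first qubit of site $j$, so that $d=N$.

**Theorem 2.** *For an admissible circuit, $\Sigma=\sigma_X^2I_d$ with $\sigma_X>0$ at every depth. Moreover, there are $c,C>0$ with the following properties.*

*(a) Let $N\to\infty$ and $d/n\to\gamma\in(0,\infty)\setminus\{1\}$. If $L\le c\log N$ or $L\ge CN$, then $\mathcal R\to\mathcal R_{\rm can}(\gamma)$ in probability.*

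*(b) If $C\log N\le L\le cN$, then for every $1\le n\le e^{cL}$,*

$$
\mathbb P\big(\mathcal R\ge\sigma^2e^{cL}\big)\ge1-e^{-cL}.\tag{6}
$$

*In particular, the risk diverges at every ratio $\gamma\in(0,\infty)$.*

We also show that $\sigma_X^2\ge e^{-CL}$ for $L\le cN$. The failure therefore begins while the feature variance is still inverse-polynomial in $N$.

**Other estimators and finite shot noise.** With $m_0$ shots, each feature is replaced by the mean of $m_0$ independent outcomes $\pm1$, in both training and testing. Different features use independent shots, as in Ref. [5]. The risk is then also conditioned on the training shots.

**Theorem 3.** *In the setting of Theorem 2(b), let $N\to\infty$.*

*(a) Every estimator based on $n\le e^{cL}$ samples has expected risk at least $\sigma^2+(1-o(1))\tau^2$ for one of the teachers $\pm w_*$. This holds even if it knows the circuit, the inputs and the pair $\pm w_*$.*

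*(b) If $d/n\to\gamma\in(0,\infty)\setminus\{1\}$ and $m_0\sigma_X^2\le e^{cL}$, the minimum-norm readout satisfies*

$$
\mathcal R=(1+o_{\mathbb P}(1))\Big[\sigma^2+\tau^2+\sigma^2(1+m_0\sigma_X^2)\frac{\min(1,\gamma)}{|1-\gamma|}\Big].\tag{7}
$$

Equation (7) has a single pole at $\gamma=1$, but it lies above the risk $\sigma^2+\tau^2$ of predicting zero. It also increases with $m_0$, well past the value $\sigma_X^{-2}$ usually taken to resolve the features.

## III. Discussion

Depth can change the risk by an exponential factor while the normalized covariance stays fixed. No criterion based on conditioning alone can therefore select the number of reuploads.

This does not contradict the conditional bounds of Ref. [5]. It shows where their hypotheses fail. Hölder's inequality gives $\mathbb Ez_1^4\ge(\mathbb E|z_1|)^{-2}$. Together with Theorem 1 and Lemma 8, this determines the order of their correlation measure:

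$$
\lambda_{\max}\big(\operatorname{Cov}(z\otimes z)\big)=e^{\Theta(L)}\qquad(C\le L\le cN).
$$

In the intermediate phase $\mathbb E\|z\|^2=d$, yet $\|z\|\to0$ in probability. Every unit-variance linear combination of the features then tends to zero in probability. Thus the Gaussian regimes of Refs. [6] and [7] are separated by a phase with no non-degenerate Gaussian limit at the scale set by the variance.

Our results have several limits. The two transitions are located only up to constant factors. The proof yields a very small rate $c$, so it does not quantify the effect on present devices. It does not cover the Clifford couplings $J\in\frac\pi4\mathbb Z$, reuploading at equal strength in every layer, or higher-dimensional lattices. Directed polymers have a weak-disorder phase in three or more spatial dimensions. It would be useful to know whether higher connectivity likewise removes the intermediate phase.

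## IV. Methods

**Following the operator front.** We use the fractional-moment and change-of-measure method developed for pinning models and directed polymers [13, 14]. The quenched–annealed gap for classical polymers in one spatial dimension is due to Comets and Vargas [15]. Those theorems do not apply here. Operator histories carry signs, and their state is a Pauli string of unbounded length.

We split $\phi$ according to the coarse trajectory of the right end of the Heisenberg operator. For each trajectory, we reweight the gates near that end by a small amount $\epsilon$. The cost is of order $\epsilon^2$ per gate. The central step is a reweighting that lowers the norm of the two-copy transfer operator at order $\epsilon$, whatever the interior of the string looks like. It rests on the spectral gap of Brandão, Harrow and Horodecki [16] and on a variant of the detectability lemma [17]. Carne's Chebyshev expansion [18] confines the front to a tube narrow enough for the gain to exceed the cost.

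**The initial state.** As a functional on Pauli strings, a pure state has a norm that is exponential in the width of the light cone. This could overwhelm the gain. We show that a constant number of layers reduces this exponential rate to any prescribed value.

**From features to risk.** The Marchenko–Pastur law alone does not control the trace of an inverse. We prove a moment criterion for Equation (1) with the barrier method [19, 20], using a backward shift of the barrier in the manner of Chafaï and Tikhomirov [21].

# Supplementary Material

## A. Notations and Spectral Tools

The Pauli strings form an orthonormal basis of a real Hilbert space $\mathcal H$. Supports are counted in sites. A unitary $W$ acts on $\mathcal H$ by the orthogonal map $\hat WO=W^\dagger OW$. We write $I^{+r}$ for the interval $I$ enlarged by $r$ sites on each side.

An $A$-layer preserves supports. In a $B$-layer, the gates that miss the support of an operator can be applied first and then dropped, because they commute with the rest. Hence a $B$-layer and its inverse each enlarge supports by at most $R$ on either side. In particular, $\langle Q,\hat BP\rangle\neq0$ only if the right ends of $P$ and $Q$ differ by at most $R$.

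Fix a number of copies $t$. It equals $2$ everywhere except in Lemma 9. The Haar average of $\hat W^{\otimes t}$ over a compact group is the orthogonal projection onto its invariant vectors. Let $a_j$, $b_j$ and $\mathcal E_I$ be these projections for $\mathcal A_j$, $\mathcal B_j$ and the full unitary group of $I$.

For an index set $\mathcal J$, put $\mathsf A_{\mathcal J}=\prod_{j\in\mathcal J}a_j$ and $\mathsf B_{\mathcal J}=\prod_{j\in\mathcal J}b_j$. We omit the subscript when all indices are included. With

$$
K=\mathsf A\mathsf B\mathsf A\succeq0,
$$

we have $\mathbb E\,\hat U^{\otimes t}=K^L$. For $t=2$, the range of $\mathcal E_I$ on the sites of $I$ has the orthonormal basis

$$
\mathbb 1\otimes\mathbb 1,\qquad e_I=(q^{2|I|}-1)^{-1/2}\sum_{P\ne\mathbb 1}P\otimes P.\tag{A1}
$$

**Lemma 1** (Ref. [16], Theorem 5). *There is $g_0=g_0(q,t)>0$ such that every interval $I$ with at least two sites satisfies*

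$$
\sum_{j,j+1\in I}(1-\mathcal E_{\{j,j+1\}})\succeq g_0(1-\mathcal E_I).
$$

Let $N_j=\{j-R,\dots,j\}$ index the groups $\mathcal B_i$ that may act on site $j$.

**Lemma 2.** *There is $g>0$, depending only on the architecture and $t$, with the following property. Let $I$ be an interval with at least two sites, or the whole ring, and let $\mathcal J\supseteq I^{+R}$. The operators $D_j=\mathsf B_{\mathcal J\setminus N_j}-\mathsf B_{\mathcal J}$ are orthogonal projections, and*

$$
\sum_jD_j\preceq(R+1)(1-\mathsf B_{\mathcal J}).\tag{A2}
$$

*If $a_jv=v$ for all $j\in I^{+R}$, then*

$$
g\,\|(1-\mathcal E_I)\mathsf B_{\mathcal J}v\|^2\le\sum_{j\in I^{+R}}\|D_jv\|^2.\tag{A3}
$$

*Proof.* The $b_i$ commute. In their joint spectral decomposition, $D_j=1$ exactly when $\{i\in\mathcal J:b_i=0\}$ is a non-empty subset of $N_j$. This happens for at most $R+1$ values of $j$, which proves (A2).

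By Assumption 1, the kernel of $\sum_{|i-j|\le R}(2-a_i-b_i)$ lies in the range of $\mathcal E_{\{j,j+1\}}$. These operators act on a fixed finite number of sites. The sum therefore dominates a positive multiple of $1-\mathcal E_{\{j,j+1\}}$. Summing over $j$ and applying Lemma 1 gives

$$
\sum_{j\in I^{+R}}(2-a_j-b_j)\succeq g(1-\mathcal E_I).
$$

Evaluate this on $u=\mathsf B_{\mathcal J}v$. The terms $1-b_j$ vanish. Since $a_j$ commutes with $\mathsf B_{\mathcal J\setminus N_j}$ and fixes $v$, we have $(1-a_j)u=-(1-a_j)D_jv$. This proves (A3). ∎

We set $\theta=\big((R+1)/(R+1+g)\big)^{1/2}<1$. For $v$ as in (A3), the two inequalities give

$$
\mathcal E_I\mathsf B_{\mathcal J}v=0\quad\Longrightarrow\quad\|\mathsf B_{\mathcal J}v\|\le\theta\|v\|.\tag{A4}
$$

## B. Reduction of the Kicked-Ising QELM

The use of zeros of Legendre polynomials in Equation (4) follows the construction of exact designs in Ref. [22].

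**Lemma 3.** *(i) Consider a polynomial of degree at most eight in the Bloch rotation matrix of each $u_{t,j}$. Its expectation under Equation (4) equals its expectation for independent Haar gates $u_{t,j}$.*

*(ii) With independent Haar gates, Equation (3) has the law of Equation (2) for groups satisfying Assumption 1.*

*Proof.* (i) Regard the angles $9^mx_j$ as separate variables. The polynomial has integer frequencies $|k_m|\le8$ in each of them. A sum $\sum_mk_m9^m$ vanishes only if all $k_m$ vanish, since its lowest non-zero coefficient is not divisible by $9$. We may therefore treat all angles as independent and uniform.

The polynomial is a combination of products of matrix elements of spins $0,\dots,8$, one for each gate. In spin $k$, a uniform $Z$-rotation averages to the projection onto the zero-weight vector. The diagonal element of $e^{-i\alpha Y/2}$ on that vector is the Legendre polynomial $P_k(\cos\alpha)$. The average of $u_{t,j}$ is thus proportional to $\prod_{i=1}^8P_k(\cos\alpha_i)$. It vanishes for $1\le k\le8$, as the Haar average does.

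(ii) Let $X_{\rm e}$ be the product of $X$ over even sites. Then $V=X_{\rm e}V^\dagger X_{\rm e}$. Substitute this for every other $V$, and absorb all fixed single-qubit gates into the Haar gates. Up to a global phase, we obtain Equation (2) with $\mathcal B_j=V^\dagger\mathcal A_{j+1}V$ and $R=2$. These groups commute.

The Lie algebra of the group in Assumption 1 is invariant under averaging over each of $\mathcal A_{j-1},\mathcal A_j,\mathcal A_{j+1}$. It therefore contains $i$ times each component of definite support of

$$
V^\dagger X_jV=X_j\,e^{-2iJZ_j(Z_{j-1}+Z_{j+1})}.
$$

The component on $\{j,j+1\}$ is $-\frac12\sin(4J)\,Y_jZ_{j+1}\ne0$. Its local rotations, together with the single-qubit generators, span $\mathfrak{su}(4)$. ∎

We now work with Equation (2) and indicate where Lemma 3(i) is used.

## C. Intermittency of Local Features

For $L\le cN$ the light cone does not wrap around the ring. In this section we therefore work on $\mathbb Z$, with $\mathcal H$ spanned by finitely supported strings.

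Let $\mathcal H_*$ be the closed span of the vectors $P\otimes P$ with $P\ne\mathbb 1$. It is invariant under $K$. Let $\rho$ be the norm of $K$ on $\mathcal H_*$, and write

$$
K(P,Q)=\langle P\otimes P,K(Q\otimes Q)\rangle=\mathbb E\,\langle P,\hat A\hat B\hat A'Q\rangle^2\ge0.
$$

On finitely supported vectors, define the linear functional $F(P\otimes Q)=\langle0|P|0\rangle\langle0|Q|0\rangle$. Then $\mathbb E\phi^2=F(K^L(O\otimes O))$.

### 1. The Variance

**Lemma 4.** *We have $\mathbb E\phi^2\ge K^L(O,O)\ge K(O,O)^L>0$, and $K^L(O,O)^{1/L}\to\rho$.*

*Proof.* Let $O'$ be a diagonal Pauli string with the same support as $O$. Since $\mathsf A(O'\otimes O')=\mathsf A(O\otimes O)$,

$$
\mathbb E\phi^2=\sum_PK^L(P,O)\langle0|P|0\rangle^2\ge K^L(O',O)=K^L(O,O).
$$

The second inequality is Jensen's inequality for the spectral measure of $K$.

Haar measures have full support. Hence $K(P,Q)>0$ whenever $\langle P,\hat WQ\rangle\ne0$ for a single gate $W$ in some $\mathcal A_j$ or $\mathcal B_j$. In particular $K(O,O)>0$. It also follows that the span of a communicating class of $K$ is invariant under all these gates. By Assumption 1, it is invariant under all two-site Clifford gates. These connect any two non-identity strings, so $K$ is irreducible.

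The limit of $K^L(P,P)^{1/L}$ is the top of the spectral measure of $P\otimes P$. By irreducibility it does not depend on $P$. These vectors span $\mathcal H_*$, so the limit equals $\rho$. ∎

### 2. The Initial State

**Lemma 5.** *There is $C_0$ with the following property. Let $h\ge2$ and $s\ge C_0h$. If $K^sv$ is supported in an interval of $ph$ sites, then*

$$
|F(K^sv)|\le3^p\|v\|.
$$

*Proof.* Call $v$ *excited on $I$* if $\mathcal E_Iv=0$.

*Excitations persist.* Each $a_j$ commutes with $\mathcal E_I$. Split any product of the $b_i$ as $\mathsf B'\mathsf B''$, where $\mathsf B'$ collects the factors that touch $I$. Then

$$
\mathcal E_{I^{+R}}\mathsf B'\mathsf B''=\mathcal E_{I^{+R}}\mathcal E_I\mathsf B''=\mathcal E_{I^{+R}}\mathsf B''\mathcal E_I.
$$

So if $v$ is excited on $I$, then $\mathsf B_{\mathcal J}\mathsf A_{\mathcal J}v$ and $Kv$ are excited on $I^{+R}$.

*Separated excitations each cost a factor $\theta$.* Apply (A4) to $I^{+R}$ with $\mathcal J=I^{+2R}$. This gives

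$$
\|\mathsf B_{\mathcal J}\mathsf A_{\mathcal J}(1-\mathcal E_I)\|\le\theta,
$$

and this operator acts only on $I^{+3R}$. Suppose that $v$ is excited on intervals $I_1,\dots,I_k$ with disjoint $3R$-neighborhoods. Then

$$
Kv=\mathsf A\mathsf B\prod_{i=1}^k\big[\mathsf B_{\mathcal J_i}\mathsf A_{\mathcal J_i}(1-\mathcal E_{I_i})\big]\mathsf Av,
$$

so $\|Kv\|\le\theta^k\|v\|$.

*Iteration.* Cut the interval in the statement into $p$ blocks of length $h$. For a set $S$ of blocks, put

$$
Q_S=\prod_{I\in S}(1-\mathcal E_I)\prod_{I\notin S}\mathcal E_I.
$$

Vectors in the range of $K^rQ_S$ are excited on $I^{+Rr}$ for every $I\in S$. Keep every $\nu$th block of $S$, starting with the first, where

$$
\nu=1+\lceil2R(r+3)/h\rceil\le8R(h+r)/h.
$$

The retained intervals $I^{+Rr}$ have disjoint $3R$-neighborhoods, and there are at least $|S|/\nu$ of them. Summing over $0\le r<s$ gives

$$
\|Q_SK^s\|=\|K^sQ_S\|\le\theta^{\,|S|h\log(1+s/h)/(8R)}\le q^{-h|S|},
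$$

provided $C_0$ is large enough.

*Conclusion.* The functional $F$ factorizes over blocks, and its norm on one block is $q^h$. On the span of (A1) its norm is at most $\sqrt2$, because $F(e_I)=(q^h-1)/\sqrt{q^{2h}-1}\le1$. Therefore

$$
|F(K^sv)|\le\sum_S2^{p/2}q^{h|S|}\|Q_SK^sv\|\le2^{3p/2}\|v\|.\qquad∎
$$

### 3. The Change of Measure

Fix a small $\delta>0$ and a large integer $M$. Set $\epsilon=\delta/M^2$ and $\ell=M^3$. Cut $\mathbb Z$ into consecutive cells of $RM^2$ sites.

Let $\Pi_k$ project $\mathcal H$ onto the non-identity strings whose right end lies in cell $k$. The operator $\Pi_k\otimes\Pi_k$ commutes with $\mathsf A$. We denote its restriction to $\mathcal H_*$ by $\Pi_k$ as well.

**Lemma 6.** *There is $C_1$ such that the following holds for all sufficiently small $\delta$ and all $M$. For each $k$ there is a function $H_k$ of the gates of one $B$-layer with*

$$
|H_k|\le\tfrac12,\qquad\mathbb EH_k=0,\qquad\mathbb EH_k^2\le C_1\delta^2/M^2,\tag{C1}
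$$

*for which $K_k=\mathsf A\,\mathbb E[(1-H_k)\hat B^{\otimes2}]\,\mathsf A$ satisfies, on $\mathcal H_*$,*

$$
\|K_k^\ell\,\Pi_k\|\le5\,e^{-3g\delta M/4}\rho^\ell.\tag{C2}
$$

*Proof.* *Construction.* On $\mathcal B_i$, let $\kappa=\sum_\lambda d_\lambda\overline{\chi_\lambda}$. The sum runs over the distinct irreducible representations in $W\mapsto\hat W^{\otimes2}$, which have dimensions $d_\lambda$ and characters $\chi_\lambda$. This finite set contains the trivial representation and is closed under conjugation. So $\kappa$ is real and bounded, and Schur orthogonality gives

$$
\mathbb E\kappa=1,\qquad\mathbb E[\kappa(W)\hat W^{\otimes2}]=1.
$$

For a layer with gates $W_i$, put $\eta_j=\prod_{i\in N_j}\kappa(W_i)-1$. Then $\mathbb E\eta_j=0$ and $\mathbb E[\eta_j\hat B^{\otimes2}]=D_j$, with $D_j$ as in Lemma 2 for $\mathcal J=\mathbb Z$.

Let $I$ be the union of cells $k-1,k,k+1$, enlarged by $R+1$ sites on each side. Define

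$$
H_k=\epsilon\sum_{j\in I^{+R}}\eta_j,\qquad\text{so that}\qquad K_k=\mathsf A\Big(\mathsf B-\epsilon\sum_{j\in I^{+R}}D_j\Big)\mathsf A.
$$

The sum defining $H_k$ has $O(M^2)$ bounded terms, and terms at distance greater than $R$ are independent. This proves (C1) for small $\delta$. By (A2), $-\epsilon(R+1)\preceq K_k\preceq K$. Hence $\|K_k\|\le\rho$ for small $\delta$.

*First-order gain.* Let $\Gamma=\Pi_{k-1}+\Pi_k+\Pi_{k+1}$, let $v=\Gamma v$, and put $u=\mathsf B\mathsf Av$. In every pair $P\otimes Q$ occurring in $u$, the string $P$ is non-trivial on $I$ and trivial on the last site of $I$. By (A1),

$$
\|\mathcal E_Iu\|^2\le\frac{q^{2|I|-2}-1}{q^{2|I|}-1}\,\|u\|^2\le\tfrac14\|u\|^2.
$$

Now (A3) gives

$$
\langle v,K_kv\rangle=\|u\|^2-\epsilon\sum_{j\in I^{+R}}\|D_j\mathsf Av\|^2\le(1-\tfrac34g\epsilon)\|u\|^2\le(1-\tfrac34g\epsilon)\rho\|v\|^2.
$$

Together with the lower bound on $K_k$, this shows that $\tilde K=\Gamma K_k\Gamma$ has norm at most $(1-\frac34g\epsilon)\rho$ for small $\delta$.

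*Confinement.* Let $T_m$ be the Chebyshev polynomials and let $Y$ be a sum of $\ell$ independent uniform signs. Then $x^\ell=\mathbb E\,T_{|Y|}(x)$. Discard the terms with $|Y|>M^2$ and apply Hoeffding's inequality. After rescaling, we obtain a polynomial $f$ of degree at most $M^2$ with

$$
|x^\ell-f(x)|\le2\rho^\ell e^{-M/2}\qquad(|x|\le\rho).
$$

Each application of $K_k$ moves the right end by at most $R$. In $M^2$ steps, a right end that starts in cell $k$ stays within the three cells of $\Gamma$. Hence $f(K_k)\Pi_k=f(\tilde K)\Pi_k$. Both operators are self-adjoint with norm at most $\rho$, so

$$
\|K_k^\ell\Pi_k\|\le\|\tilde K\|^\ell+4\rho^\ell e^{-M/2}\le\big(e^{-3g\delta M/4}+4e^{-M/2}\big)\rho^\ell.
$$

For small $\delta$ this gives (C2). ∎

### 4. Proof of Theorem 1

Choose $\delta$ small and then $M$ large, so that

$$
(2M+1)\Big(5\,e^{2C_1\delta^2M-3g\delta M/4}\Big)^{1/2}\le e^{-1}.\tag{C3}
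$$

Put $h=4R\ell$. Bounded values of $L$ are absorbed into the constant $C$. For larger $L$, write $L=m\ell+s$ with $C_0h\le s<C_0h+\ell$. Factor

$$
\hat U=\hat W_{\rm rest}\hat W_m\cdots\hat W_1\hat A_0,
$$

where each stage $\hat W_i$ contains $\ell$ periods and $\hat W_{\rm rest}$ contains $s$. For a sequence of cells $\mathbf k=(k_1,\dots,k_m)$, define

$$
\phi_{\mathbf k}=\langle0|\big(\hat W_{\rm rest}\hat W_m\Pi_{k_m}\cdots\hat W_1\Pi_{k_1}\hat A_0O\big)|0\rangle.
$$

Then $\phi=\sum_{\mathbf k}\phi_{\mathbf k}$. In a non-zero term, $k_1$ is determined by $O$ and $|k_{i+1}-k_i|\le M$. There are at most $(2M+1)^m$ such terms.

Let $G_{\mathbf k}$ be the product of the factors $1-H_{k_i}$ over all stages $i$ and all $B$-layers in stage $i$. Let $\tilde G_{\mathbf k}$ be the same product with factors $1+H_{k_i}+2H_{k_i}^2$. Since $|H_k|\le\frac12$, we have $G_{\mathbf k}^{-1}\le\tilde G_{\mathbf k}$. By the Cauchy–Schwarz inequality,

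$$
\mathbb E|\phi_{\mathbf k}|\le(\mathbb E\tilde G_{\mathbf k})^{1/2}\,\big(\mathbb E[G_{\mathbf k}\phi_{\mathbf k}^2]\big)^{1/2}.\tag{C4}
$$

For the kicked-Ising QELM, both expectations on the right involve polynomials of degree at most four in each Bloch matrix. By Lemma 3 they can be computed with Haar gates.

Independence of the layers and (C1) give $\mathbb E\tilde G_{\mathbf k}\le e^{2C_1\delta^2Mm}$. Averaging two copies layer by layer gives

$$
\mathbb E[G_{\mathbf k}\phi_{\mathbf k}^2]=F\Big(K^s\,K_{k_m}^\ell\Pi_{k_m}\cdots K_{k_1}^\ell\Pi_{k_1}(O\otimes O)\Big).
$$

The argument of $F$ is supported in $p\le2RL/h+C$ blocks of length $h$. Lemmas 5 and 6 bound this expectation by $3^p(5e^{-3g\delta M/4}\rho^\ell)^m$. Summing (C4) and using (C3), we obtain

$$
\mathbb E|\phi|\le3^{p/2}e^{-m}\rho^{m\ell/2}\le Ce^{-L/(2\ell)}\rho^{L/2}.
$$

By Lemma 4, $\mathbb E\phi^2\ge C^{-1}e^{-L/(2\ell)}\rho^L$. This proves (5) with rate $1/(4\ell)$.

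For the autocorrelator, replace $F$ by the inner product with $O\otimes O$. This functional has norm one, so Lemma 5 is not needed. The second moment is $K^L(O,O)$, and the rest of the proof is unchanged. ∎

## D. A Moment Criterion for Canonical Double Descent

Let $\mathbf Z\in\mathbb R^{n\times d}$ have the whitened training features as rows, and put $\beta=\sigma_Xw_*$. For isotropic features,

$$
\mathcal R=\sigma^2+\|(I-\mathbf Z^+\mathbf Z)\beta\|^2+\sigma^2\|\mathbf Z^+\|_{\rm HS}^2,\tag{D1}
$$

where $+$ denotes the pseudoinverse. We use the condition

$$
\mathbb E[zz^\top]=I,\qquad\mathbb E(z^\top Tz-\operatorname{Tr}T)^4\le\Lambda^2\|T\|_{\rm HS}^4\quad\text{for all symmetric }T.\tag{D2}
$$

It implies $\operatorname{Var}(z^\top Tz)\le\Lambda\|T\|_{\rm HS}^2$.

**Lemma 7.** *Let the rows of $\mathbf Z$ be i.i.d. and satisfy (D2) with $1\le\Lambda\le d^{1/10}$. Let $d/n\to\gamma\in(0,\infty)\setminus\{1\}$, and let $\beta$ be a deterministic unit vector. Then, in probability,*

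$$
\|\mathbf Z^+\|_{\rm HS}^2\to\frac{\min(1,\gamma)}{|1-\gamma|},\qquad\|(I-\mathbf Z^+\mathbf Z)\beta\|^2\to\max\Big(0,1-\frac1\gamma\Big).
$$

*Proof.* Let $S_k=\sum_{i\le k}z_iz_i^\top$, where the $z_i$ are the rows. At step $k$ we write $z=z_{k+1}$.

**Under-parametrized regime.** Fix $a>\gamma/(1-\gamma)$ and a small $\varepsilon>0$, and put $\Delta=d^{1/3}$. Starting from $\lambda_0=-d/a$, we construct barriers $\lambda_k$ with

$$
S_k-\lambda_k\succeq\Delta,\qquad\operatorname{Tr}(S_k-\lambda_k)^{-1}\le a.
$$

Let $Q=(S_k-\lambda_k)^{-1}$ and $\xi=z^\top Q^2z/\operatorname{Tr}Q^2$. Add $zz^\top$ and advance the barrier by

$$
\delta_k=\frac{1-\varepsilon}{1+a+\varepsilon}\,\xi\,\mathbf 1\{\xi\le\varepsilon\Delta,\ z^\top Qz\le a+\varepsilon\}.
$$

By the Sherman–Morrison formula, the addition lowers the trace by $\xi\operatorname{Tr}Q^2/(1+z^\top Qz)$. Since $\delta_k\le\varepsilon\Delta$, the advance raises it by at most $\delta_k\operatorname{Tr}Q^2/(1-\varepsilon)$. So the trace does not increase.

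If the smallest eigenvalue is now within $\Delta$ of the barrier, move the barrier back by $\Delta$. This lowers the trace by at least $1/(2\Delta)$. It can therefore happen at most $2a\Delta$ times, and the total retreat is at most $2a\Delta^2=o(n)$.

Given the earlier rows, $\mathbb E\xi=1$ and $\mathbb E\xi^2\le2\Lambda$. Since $\operatorname{Tr}Q^2\le a/\Delta$, the indicator vanishes with probability at most

$$
\frac1{\varepsilon\Delta}+\frac{\Lambda a}{\varepsilon^2\Delta}=o(1/\Lambda).
$$

By Cauchy–Schwarz, $\delta_k$ has conditional mean $(1-\varepsilon)/(1+a+\varepsilon)-o(1)$. Its conditional variance is at most $2\Lambda$. Hence, in probability,

$$
\frac{\lambda_n}n\to\frac{1-\varepsilon}{1+a+\varepsilon}-\frac\gamma a,
$$

which is positive for small $\varepsilon$. With probability tending to one, $S_n$ is thus invertible and $\operatorname{Tr}S_n^{-1}\le a$. The bias then vanishes.

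For the lower bound we use the theorem of Bai and Zhou [23]. It states that i.i.d. isotropic rows obey the Marchenko–Pastur law $\mu_\gamma$ if $\operatorname{Var}(z^\top Tz)=o(d^2)$ whenever $\|T\|\le1$. So for every $\eta>0$,

$$
\operatorname{Tr}S_n^{-1}\ge\operatorname{Tr}(S_n+n\eta)^{-1}\to\gamma\int\frac{d\mu_\gamma(x)}{x+\eta}.
$$

The right side tends to $\gamma/(1-\gamma)$ as $\eta\downarrow0$.

**Over-parametrized regime.** Let $P_k$ project onto the orthogonal complement of the first $k$ rows, and put $\Delta_k=z^\top P_kz$. By (D2),

$$
\mathbb P\big(|\Delta_k-\operatorname{Tr}P_k|>d^{0.9}\big)\le d^{-1.4}.
$$

With probability tending to one, the rows are therefore linearly independent and $\Delta_k=(1+o(1))(d-k)$ uniformly in $k<n$.

Put $t_k=1+\operatorname{Tr}S_k^+$ and $r_k=\|P_k\beta\|^2$. Block inversion of the Gram matrix and Gram–Schmidt orthogonalization give

$$
t_{k+1}=t_k\Big(1+\frac{\xi_k}{\Delta_k}\Big),\qquad r_{k+1}=r_k\Big(1-\frac{\xi_k'}{\Delta_k}\Big),
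$$

where $\xi_k=(1+z^\top S_k^+z)/t_k$ and $\xi_k'=(z^\top P_k\beta)^2/r_k$. We set $\xi_k'=1$ if $r_k=0$.

Both $\xi_k$ and $\xi_k'$ are non-negative, with conditional mean one and conditional variance at most $\Lambda$. Thus, in probability,

$$
\sum_{k<n}\frac{\xi_k}{d-k}\to\log\frac\gamma{\gamma-1},\qquad\sum_{k<n}\frac{\xi_k^2}{d^2}\to0,
$$

and likewise for $\xi_k'$. Taking logarithms of the products gives $t_n\to\gamma/(\gamma-1)$ and $r_n\to1-1/\gamma$. ∎

## E. Double Descent at Every Depth Scale

Multiplying the last layer by $iX$ on the measured qubit of site $j$ flips the sign of $\phi_j$ alone. With Haar gates, the law of $\phi$ is therefore invariant under independent sign flips. Translation invariance then gives $\Sigma=\sigma_X^2I$. Also $\sigma_X>0$, since $\phi_j=1$ when all gates are the identity.

Isotropy and (D2) concern moments of degree at most eight. By Lemma 3, they transfer to the kicked-Ising QELM.

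### 1. Shallow Circuits

**Lemma 8.** *For $L\le cN$, condition (D2) holds with $\Lambda\le Ce^{CL}$.*

*Proof.* Lemma 4 gives $\sigma_X^2\ge e^{-CL}$, so $z_j^2\le e^{CL}$.

Conditioned on the moduli $|z_j|$, the sum $\sum_{i\ne j}T_{ij}z_iz_j$ is a quadratic polynomial in independent signs. By Bonami's inequality, its $L^4$ norm is at most three times its $L^2$ norm. It is therefore at most $3\sqrt2\,e^{CL}\|T\|_{\rm HS}$.

For the diagonal sum $\sum_jT_{jj}(z_j^2-1)$, split the sites into $O(L)$ classes within which the features depend on disjoint sets of gates. Each class contributes a sum of independent, centered, bounded variables. Its $L^4$ norm is at most $Ce^{CL}\|T\|_{\rm HS}$. The triangle inequality completes the proof. ∎

### 2. Deep Circuits

**Lemma 9.** *For $L\ge CN$ and large $N$, condition (D2) holds with $\Lambda=O(1)$.*

*Proof.* Put $\mathcal D=q^N$. For $t\le8$, apply (A4) with $I$ equal to the ring. It gives $\|K^L-\mathcal E_I\|\le\theta^L$. Evaluation in $t$ copies of $|0\rangle$ is a functional of norm $\mathcal D^{t/2}$. For $L\ge CN$, the mixed moments of $\sqrt{\mathcal D}\,\phi$ of degree at most eight are thus within $\mathcal D^{-1}$ of those of a Haar-random state.

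For a Haar-random state,

$$
\phi_j=\frac{\sum_y\chi_j(y)E_y}{\sum_yE_y}.
$$

Here $y$ runs over basis states, the $E_y$ are independent standard exponentials, and $\chi_j(y)=\pm1$ are the eigenvalues of the measured $Z$. The vector $\phi$ is independent of the denominator, whose $t$th moment is $\mathcal D^t(1+O(\mathcal D^{-1}))$.

The variables $\mathcal D^{-1/2}\sum_y\chi_j(y)E_y$ have mean zero and identity covariance. Their joint cumulants of orders three to eight are $O(\mathcal D^{-1/2})$. Hence all mixed moments of $z$ of degree at most eight are within $O(\mathcal D^{-1/2})$ of standard Gaussian moments.

For a Gaussian vector, the fourth moment in (D2) is at most $60\|T\|_{\rm HS}^4$. Expanding the fourth power bounds the correction by

$$
C\mathcal D^{-1/2}\Big(\sum_{i,j}|T_{ij}|\Big)^4\le C\mathcal D^{-1/2}N^4\|T\|_{\rm HS}^4.\qquad∎
$$

*Proof of Theorem 2(a).* By Lemmas 8 and 9, we may take $\Lambda\le d^{1/10}$ in both ranges of depth. Lemma 7 and (D1) then give Equation (1). ∎

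### 3. Intermediate Circuits

*Proof of Theorem 2(b).* Theorem 1 gives $\mathbb E\|\mathbf Z\|_{\rm HS}\le C'nNe^{-c'L}$. Take $c\le c'/5$, and take $C$ so large that $C'N^2\le e^{cL}$ whenever $L\ge C\log N$. For $n\le e^{cL}$, Markov's inequality gives

$$
\mathbb P\big(\|\mathbf Z\|_{\rm HS}\le e^{-2cL}\big)\ge1-e^{-cL}.\tag{E1}
$$

Each feature is a non-zero real-analytic function on a connected compact Lie group, which is a torus for the QELM. So $\mathbf Z\ne0$ almost surely, and $\|\mathbf Z^+\|_{\rm HS}\ge1/\|\mathbf Z\|_{\rm HS}$. Equation (6) follows from (D1). ∎

*Proof of Theorem 3.* We work on the event in (E1).

(a) Given the inputs, the label laws for $\pm w_*$ are Gaussian with means $\pm\mathbf Z\beta$. Their total variation distance is at most $\|\mathbf Z\beta\|/\sigma=o(1)$. With $f_*=w_*^\top\phi$, every predictor $f$ satisfies

$$
\|f-f_*\|_{L^2}^2+\|f+f_*\|_{L^2}^2\ge2\tau^2.
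$$

The two expected excess risks therefore sum to at least $2\tau^2(1-o(1))$.

(b) The relative entropy of a sign with mean $\phi_j$ from a fair sign is at most $\phi_j^2$. Given the inputs, the relative entropy of all training shots from fair signs is thus at most

$$
m_0\sigma_X^2\|\mathbf Z\|_{\rm HS}^2\le e^{-3cL}.
$$

By Pinsker's inequality, we can couple the measured feature matrix so that it equals $m_0^{-1/2}\Xi$ with probability tending to one. The entries of $\Xi$ are independent, and each is a sum of $m_0$ fair signs divided by $\sqrt{m_0}$.

Bonami's inequality shows that the rows of $\Xi$ satisfy (D2) with $\Lambda=O(1)$. By Lemma 7, $\|\Xi^+\|_{\rm HS}^2\to\min(1,\gamma)/|1-\gamma|$.

With noisy test features, a weight vector $w$ has risk

$$
\sigma^2+\sigma_X^2\|w-w_*\|^2+\frac{1-\sigma_X^2}{m_0}\|w\|^2.
$$

Put $\mu=m_0\sigma_X^2$ and $v=\Xi^+\mathbf Z\beta$. Averaging over the training label noise gives

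$$
\mathcal R=\sigma^2+\|\sqrt\mu\,v-\beta\|^2+(1-\sigma_X^2)\|v\|^2+\sigma^2(\mu+1-\sigma_X^2)\|\Xi^+\|_{\rm HS}^2.
$$

By (E1), $(1+\mu)\|v\|^2\to0$ in probability. Finally $\sigma_X\to0$, because $\sigma_X^2\le\mathbb E|\phi_1|\le Ce^{-cL}\sigma_X$. This proves Equation (7). ∎
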